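# The Sample Complexity of Information Contributions over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ay, Polani and Virgo decompose the mutual information between $n$ inputs and a target into one contribution for each set of inputs, by averaging over the chains of a lattice of maximum-entropy distributions. How much data does it take to evaluate this decomposition? Fix $n\ge2$, and let each input have $m$ states and the target $k$ states, where $2\le k\le m$ and $m$ is large. We show that the worst-case number of samples needed for an accuracy of one third of a bit is $2^{\Theta(km^{n-1})}$, for every weighting of the chains. The only exception is $n=k=2$, where it is polynomial. In particular, Amari's triplewise information of three $m$-state variables needs $2^{\Theta(m^2)}$ samples. For two inputs and large $k$, it takes $2^{\Theta(km)}$ samples even to decide whether the joint contribution is zero or at least $\log k-\log\log k-O(1)$, although it never exceeds $\log k$. It also follows that the unique information $I_{\rm dep}$ is not asymptotically continuous.

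## 1 Introduction

Information decompositions are meant to be applied to observed systems. One records several inputs and a target, and asks how much of the information about the target is due to each input and how much to their combinations. The answer is useful only if a reasonable amount of data determines it.

Ay, Polani and Virgo (2019) proposed a decomposition with one term $I_A$ for each set $A$ of inputs. Unlike the framework of Williams and Beer (2010), it has no redundancy terms. It is non-negative and additive, and it is a Shapley value in the sense of Faigle and Kern (1992). Its terms are averages over the maximal chains of a lattice, and the authors note that other weightings of the chains would keep its five basic properties.

The term belonging to the set of all inputs does not depend on the weighting. It is the highest-order interaction of Amari (2001), also called connected information (Schneidman et al., 2003). For two inputs it is the triplewise information, which also enters the measure $I_{\rm dep}$ of James et al. (2019).

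The statistical behaviour of ordinary mutual information is well understood: a number of samples proportional to the size of the table suffices, and slightly fewer will do (Jiao et al., 2014). Maximum-entropy quantities are known to be harder to estimate in practice (Nemenman, 2004). Straszak and Vishnoi (2019) proved that they are stable when the underlying polytope has facets with small coefficients. Rauh et al. (2023) observed that the decomposition of Bertschinger et al. (2014) is asymptotically continuous, and left open whether any of the other proposals is.

Here we determine the cost of the Shapley decomposition, up to the constant in the exponent. Fix $n\ge2$, let the inputs have $m$ states, with $m$ large, and let the target have $2\le k\le m$ states. Unless $n=k=2$, the worst-case sample complexity is $2^{\Theta(km^{n-1})}$. No choice of weighting avoids this.

For two inputs and large $k$ the failure is almost as large as it could be. We construct two distributions at distance $2^{-\Omega(km)}$. In one, all of the mutual information is assigned to the individual inputs. In the other, a fraction $1-o(1)$ of it is assigned to the pair.

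Our constructions draw on three earlier ideas.

- De Loera and Onn (2006) showed that every rational polytope can be encoded by the line sums of a three-way table with one side of length three. Lemma 3 is a version of their encoding. Our upper bound shows that such tables cannot give an exponent beyond $O(m)$.
- Newman (2019) attained Kalai's (1983) bound on torsion in simplicial complexes by building a long telescope of doubling maps, following Speyer, and compressing it with a colouring. We also compress a doubling construction. Our compression must additionally prevent probability from moving into cells outside the construction, and this requires a different argument.
- Drápal (1991) related dissections of equilateral triangles to trades in Latin squares. We use random dissections to make the jump in the contribution nearly maximal.

Section 2 expresses the top contribution in terms of line sums, and section 3 proves the upper bound. Sections 4 and 5 build the unstable tables, and section 6 deduces the sample complexity. Section 7 enlarges the jump. Section 8 gives consequences for $I_{\rm dep}$ and for iterative scaling.

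## 2 Background: contributions and line sums

### 2.1 The information contribution

Logarithms are to base 2. Let $p$ be the joint distribution of the inputs $V=\{X_1,\dots,X_n\}$ and the target $Y$, on $\mathsf Z=[m]^n\times[k]$.

Let $\mathfrak S$ be a non-empty simplicial complex over $V$. The *split distribution* $p_{\mathfrak S}$ maximises entropy among the distributions that have the same marginals as $p$ on $V$ and on $A\cup\{Y\}$ for all $A\in\mathfrak S$.

A maximal chain $\gamma$ from $\{\emptyset\}$ to $2^V$ adds the non-empty sets one at a time. Write $\mathfrak S(\gamma,A)$ for its last complex not containing $A$. For a probability weighting $\mu$ of the chains, the *information contribution* of $A$ is

$$I_A^{(\mu)}(p)=\sum_\gamma\mu(\gamma)\big[H(p_{\mathfrak S(\gamma,A)})-H(p_{\mathfrak S(\gamma,A)\cup\{A\}})\big].\tag{1}$$

By the Pythagorean theorem, the brackets equal the Kullback–Leibler divergences used by Ay, Polani and Virgo. Their Shapley value is the case of uniform $\mu$. The contributions are non-negative and sum to $I(X_1,\dots,X_n;Y)\le\log k$.

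We will use the standard bound (Csiszár and Körner, 2011, Lemma 2.7)

$$|H(p)-H(p')|\le\theta(t):=t\log(|\mathsf Z|/t)\qquad\text{if }\|p-p'\|_1\le t\le\tfrac12.\tag{2}$$

### 2.2 Moves and rigid sets

A *box* is a product of $d\ge3$ finite alphabets. Its elements are *cells*, and a *table* is a real function on it. We write $\delta_z$ for the unit mass at the cell $z$, and $g^+,g^-$ for the positive and negative parts of a table $g$.

A *line* in direction $i$ is obtained by fixing all coordinates except the $i$th. A *move* is a table whose sum along every line is zero. We write $a\sim b$ if $a-b$ is a move. A move is orthogonal to every function that omits a coordinate.

Every maximal chain adds $V$ last, and just before that step all line sums are constrained. Hence, for every $\mu$,

$$I_V(p)=\max\{H(r):r\ge0,\ r\sim p\}-H(p).\tag{3}$$

Call a set of cells $R$ *rigid* if zero is the only move that is non-negative outside $R$. If $p$ is supported on a rigid set, then $r=p$ is the only candidate in (3), so $I_V(p)=0$.

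Call a set $G$ *closed* if every cell outside $G$ lies on a line that misses $G$. A move that is non-negative outside a closed set vanishes outside it. A box is closed in any larger box, so adding unused symbols changes neither rigidity nor $I_V$.

## 3 How far a contribution can move

A *circuit* of a linear space of tables is a non-zero element of minimal support. Let $\kappa$ be the largest value of
$$\|g\|_1\big/\min_{g(z)\ne0}|g(z)|$$
over the circuits $g$. The following is a standard proximity estimate of Hoffman's type (see Ekbatani et al., 2022).

**Lemma 1.** *Let $K$ be a space of tables with total sum zero, and let $p,p',r$ be distributions with $r-p\in K$. There is a distribution $r'$ with $r'-p'\in K$ and $\|r'-r\|_1\le(1+\kappa)\|p-p'\|_1$.*

*Proof.* Write $r-p=\sum_i g_i$, where each $g_i$ is a circuit that agrees in sign with $r-p$ on its support (Rockafellar, 1969). Put $r'=p'+\sum_i t_ig_i$, starting with all $t_i=1$.

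Visit the cells in turn. If $r'(z)<0$, lower coefficients $t_i$ with $g_i(z)<0$, keeping them non-negative, until $r'(z)=0$. This is possible because $p'(z)\ge0$.

At cells where $r\ge p$, we always have $r'\ge p'\ge0$. At the other cells, lowering a coefficient can only increase $r'$. So no deficit is created or enlarged. The initial deficit at $z$ is at most $|p(z)-p'(z)|$, and removing it changes $r'$ by at most $\kappa$ times that amount in $\ell_1$ norm. ∎

**Proposition 2.** *Let $\delta=\|p-p'\|_1$. There is $\kappa=2^{O_n(km^{n-1})}$ such that, whenever $(1+\kappa)\delta\le\frac12$,*
$$|I_A^{(\mu)}(p)-I_A^{(\mu)}(p')|\le2\,\theta\big((1+\kappa)\delta\big)\qquad\text{for all $A$ and $\mu$.}$$
*If $n=k=2$, one can take $\kappa=4m$.*

*Proof.* For $\mathfrak S\ne2^V$, let $K_{\mathfrak S}$ be the kernel of the marginal constraints that define $p_{\mathfrak S}$. Apply Lemma 1 with $r=p_{\mathfrak S}$, use (2), and then exchange $p$ and $p'$. This gives
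$$|H(p_{\mathfrak S})-H(p'_{\mathfrak S})|\le\theta((1+\kappa)\delta).$$
For $\mathfrak S=2^V$ this is immediate from (2). By (1), it remains to bound $\kappa$ for each $K_{\mathfrak S}$.

The constraint matrix has entries $0$ and $1$, with at most $2^n$ ones in each column. It has one row for each joint input state, and at most $\rho=2^nkm^{n-1}$ other rows.

Consider a circuit with $s$ cells. Its columns have rank $s-1$. A row of the first kind that meets its support must do so at least twice, and these rows are disjoint. Thus $s-1\le s/2+\rho$, so $s\le2\rho+2$. By Cramer's rule and Hadamard's inequality, some multiple of the circuit has integer entries of absolute value at most $2^{ns/2}$. Hence $\kappa\le s2^{ns/2}$.

If $n=k=2$, an element of $K_{\mathfrak S}$ has the form $h\otimes(\delta_0-\delta_1)$ for an $m\times m$ matrix $h$. The constraints require its total sum, its row sums, its column sums, or both of the latter, to vanish. The circuits are pairs of entries or cycles in $K_{m,m}$, with values $\pm1$. So $\kappa\le4m$. ∎

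## 4 Triggers

A *trigger* is a move $g$ together with cells $c,e$ satisfying $g(c)<0<g(e)$, such that

- **(T1)** $g^+$ and $g^-$ have the same multiset of non-zero entries;
- **(T2)** $\operatorname{supp}g\setminus\{c,e\}$ is rigid.

Its *gain* is $|g(c)|/g(e)$.

A trigger of large gain gives two close distributions with different contributions. Scale it so that $\|g^+\|_1=1$, and put

$$\eta=g(e),\qquad p'=g^+,\qquad p=\frac{g^+-\eta\delta_e}{1-\eta}.\tag{4}$$

Then $\eta$ is at most the reciprocal of the gain, and $\|p-p'\|_1=2\eta$. By (T2), $I_V(p)=0$. The distribution $(g^++g^-)/2$ has the same line sums as $p'$, and by (T1) its entropy is $H(p')+1$. Therefore

$$I_V(p)=0,\qquad I_V(p')\ge1.\tag{5}$$

There is a simple sufficient condition for (T2). Suppose that $\operatorname{supp}g$ is closed and that every move supported on it is a multiple of $g$. Then (T2) holds for any $c,e$ with $g(c)<0<g(e)$, because $tg$ is non-negative at both cells only when $t=0$.

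**Example.** On $\{0,1\}^3$, the move $(-1)^{z_1+z_2+z_3}$ is a trigger of gain 1. Here $p'$ is the XOR distribution. Deleting one of its four outcomes gives $p$, and destroys all of the triplewise information.

**Lemma 3.** *For every $L\ge1$ there is a trigger $g_L$ of gain $2^L$ on a box of size $(3L+2)\times(3L+3)\times3$. Its support is closed, and every move on its support is a multiple of it.*

*Proof.* Let $\Omega\subset\{0,\dots,L\}^3$ consist of $(0,0,0)$, $(L,L,L)$, and the points
$$(j,j-1,j-1),\quad(j-1,j,j-1),\quad(j-1,j-1,j)\qquad(1\le j\le L).$$
Define $h(L,L,L)=1$ and $h(0,0,0)=-(-2)^L$. On the three points with index $j$, put $h=-(-2)^{L-j}$.

All one-coordinate marginals of $h$ vanish. Conversely, the marginal equations for the symbols $L,L-1,\dots,0$ successively determine such a function from its value at $(L,L,L)$.

Use the alphabets $\Omega$, $\ \mathbb Z_3\times\{0,\dots,L\}$ and $\mathbb Z_3$, with $\mathbb Z_3=\{1,2,3\}$. For $w\in\Omega$ and $i\in\mathbb Z_3$, set
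$$g_L\big(w,(i,w_i),i\big)=h(w),\qquad g_L\big(w,(i,w_i),i+1\big)=-h(w),$$
and let $g_L$ vanish elsewhere.

For a table on this support, the line sums in directions 2 and 3 vanish exactly when it has this form for some function on $\Omega$. The sums in direction 1 then vanish exactly when that function has zero one-coordinate marginals. So the moves on the support are the multiples of $g_L$.

A cell $(w,(i,a),y)$ outside the support has $a\ne w_i$ or $y=i+2$. In the first case its line in direction 3 misses the support. In the second case its line in direction 1 does. So the support is closed.

Property (T1) is clear. Take for $c$ a cell of value $-2^L$ and for $e$ a cell of value $1$. ∎

The next lemma lets us join triggers together.

**Lemma 4.** *Let two boxes $\mathsf Z'$ and $\mathsf Z''$ meet in a single cell $c$. If $R'\subseteq\mathsf Z'\setminus\{c\}$ and $R''\subseteq\mathsf Z''\setminus\{c\}$ are rigid, then $R'\cup R''$ is rigid.*

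*Proof.* A cell outside both boxes has a coordinate outside $\mathsf Z'$ and a coordinate outside $\mathsf Z''$. As $d\ge3$, some line through it fixes both of these coordinates. So $\mathsf Z'\cup\mathsf Z''$ is closed, and a move $f$ that is non-negative outside $R'\cup R''$ is supported on it.

Let $f'$ equal $f$ on $\mathsf Z'\setminus\{c\}$ and zero outside $\mathsf Z'$, with $f'(c)$ chosen to make its total sum zero. A line that meets both boxes passes through $c$. Hence $f'$ sums to zero on every line avoiding $c$. Since its total is zero, it also sums to zero on each line through $c$. Thus $f'$ and $f''=f-f'$ are moves, supported on $\mathsf Z'$ and $\mathsf Z''$ respectively.

Now $f'(c)+f''(c)\ge0$, so by symmetry we may assume $f'(c)\ge0$. Rigidity of $R'$ gives $f'=0$. Then $f''=f$, and rigidity of $R''$ gives $f=0$. ∎

## 5 Folding a string of triggers

Joining $L$ triggers of gain 2 gives gain $2^L$, but uses a number of symbols proportional to $L$. We now reuse symbols, so that $L$ becomes proportional to the number of lines in the longest direction of the box.

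**Proposition 5.** *For each $d\ge3$ there are constants $k_0,\alpha,C>0$ with the following property. If $k_0\le k\le m$, then $[m]^{d-1}\times[k]$ carries a trigger $g$ of gain at least $2^{\alpha km^{d-2}}$. Moreover $g(c)=-1$, $\|g\|_1\le C$, and $H(g^+/\|g^+\|_1)\le C$.*

*Proof.*

**Step 1: the unit.** Put $u=g_1\otimes(\delta_0-\delta_1)^{\otimes(d-3)}$, with $g_1$ from Lemma 3. Its support is closed. The lines in the extra directions force any move on this support to have the same tensor form, so every such move is a multiple of $u$. Take
$$e=(111,(1,1),1,0,\dots,0),\qquad c=(000,(2,0),y,1,\dots,1),$$
where $y\in\{2,3\}$ is chosen so that $u(c)=-2$. Since $u(e)=1$, this is a trigger of gain 2. The cells $c$ and $e$ differ in every coordinate, and each alphabet has at most six symbols.

**Step 2: the string.** Take copies $u_1,\dots,u_L$ on disjoint alphabets. Identify the symbols of $e$ in copy $j$ with those of $c$ in copy $j+1$. Copy $j$ then runs from a cell $c_{j-1}$ to a cell $c_j$. Put
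$$g=\sum_{j=1}^L2^{-j}u_j.$$
We have $g(c_0)=-1$ and $g(c_L)=2^{-L}$. At each intermediate cell $c_j$, two equal and opposite entries cancel, so (T1) holds. Repeated use of Lemma 4 gives (T2). The bounds on the norm and the entropy hold because each copy has a bounded number of cells and the weights decrease geometrically.

Let $B$ be the union of the boxes of the $L$ copies. We claim that $B$ is closed. Suppose that every line through $z$ meets $B$. Since $d\ge3$, any two symbols of $z$ occur in a common copy. The copies containing a given symbol form an interval, and pairwise intersecting intervals have a common point. Hence $z\in B$.

**Step 3: a walk in a slab.** The *slab* is the set of $b\in\mathbb Z^d$ with $\sum_ib_i\in\{0,1\}$.

Choose side lengths $l_2,\dots,l_d\ge2$, and a path with unit steps that visits each point of $[l_2]\times\dots\times[l_d]$ once. Extend each point by the first coordinate $b_1=-\sum_{i\ge2}b_i$. Between consecutive points, insert their coordinatewise maximum. We obtain a walk $b^0,\dots,b^L$ in the slab, with
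$$L=2l_2\cdots l_d-2.$$
Each step changes one coordinate by one. Coordinate $i\ge2$ takes $l_i$ values, and coordinate 1 takes at most $\sum_il_i$ values.

The points of even index are distinct, and each other point is adjacent to its predecessor. So, for each $j$, at most $D=2\cdot11^d$ indices $j'$ satisfy $\|b^j-b^{j'}\|_\infty\le4$. A greedy colouring $\chi$ with $D$ colours gives different colours to any two distinct indices that are this close.

**Step 4: the folding.** Give each symbol of the string an *owner*. The symbols of $c_0$ have owner $0$. The symbols of copy $j$ that do not belong to $c_{j-1}$ have owner $j$. Send a symbol in coordinate $i$ with owner $j$ to
$$\big(b^j_i,\ \chi(j),\ \text{its name in copy }\max(j,1)\text{ of }u\big).$$
This defines a coordinatewise map $\psi$ into a new box. The *position* $\beta(\zeta)\in\mathbb Z^d$ of a cell $\zeta$ of the new box is the vector of first entries of its symbols.

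The symbols of a cell $z$ in copy $j$ have owners $j-1$ or $j$. Since $b^{j-1}$ and $b^j$ differ in only one coordinate, $\psi(z)$ has position $b^{j-1}$ or $b^j$. Thus every cell of $\psi(B)$ has its position in the slab.

Let $\zeta$ be any cell with position in the slab, and suppose that $z\in B$ is mapped to a line through $\zeta$. The positions of $\psi(z)$ and $\zeta$ agree in all but one coordinate and both lie in the slab, so they differ by at most one. Every owner $j$ of a symbol of $z$ therefore satisfies $\|b^j-\beta(\zeta)\|_\infty\le2$. Distinct owners with this property have distinct colours. This proves:

> $(*)$ In each coordinate, $\psi$ is injective on the symbols of those cells of $B$ that are mapped to lines through $\zeta$.

We draw two conclusions.

(a) Take $\zeta\in\psi(B)$ in $(*)$. Then $\psi$ is injective on $B$, and two cells of $B$ share a line in direction $i$ exactly when their images do. So moves on $B$ correspond exactly to moves on $\psi(B)$.

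(b) Suppose that $\zeta$ has position in the slab and that, for each $i$, its line in direction $i$ contains $\psi(z^i)$ with $z^i\in B$. By $(*)$, for each coordinate $l$ the symbols $z^i_l$ with $i\ne l$ coincide. They define a cell $z$ with $\psi(z)=\zeta$, all of whose lines meet $B$. As $B$ is closed, $\zeta\in\psi(B)$.

**Step 5: rigidity survives.** Let $R=\operatorname{supp}g\setminus\{c_0,c_L\}$, and let $f$ be a move on the new box that is non-negative outside $\psi(R)$. Put
$$s(\zeta)=\sum_i\beta(\zeta)_i,\qquad\Phi=s(s-1).$$
The function $\Phi$ is a sum of functions of at most two coordinates, so $\sum f\Phi=0$. It vanishes at cells with position in the slab and is positive elsewhere. Hence $f$ vanishes at all cells with position outside the slab.

By (b), every remaining cell outside $\psi(B)$ lies on a line missing $\psi(B)$. On that line $f$ is non-negative and sums to zero. So $f$ is supported on $\psi(B)$. By (a) it pulls back to a move that is non-negative outside $R$, and therefore $f=0$. The image of $g$ is thus a trigger with the same entries as $g$.

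Finally, the new alphabets have size at most $6Dl_i$ for $i\ge2$, and at most $6D\sum_il_i$ for $i=1$. Take
$$l_2=\dots=l_{d-1}=\lfloor m/(6Dd)\rfloor,\qquad l_d=\lfloor k/(6Dd)\rfloor,\qquad k_0=12Dd.$$
The new box fits inside $[m]^{d-1}\times[k]$, and $L=\Omega_d(km^{d-2})$. ∎

## 6 The sample complexity of the information contribution

Let $N(n,m,k)$ be the least number of independent samples from which some estimator finds $I_V(p)$ to within $1/3$ bit, with probability at least $2/3$, for every $p$ on $[m]^n\times[k]$.

**Theorem 1.** *For each $n\ge2$ there are constants $\alpha,C,m_0>0$ such that the following hold for $m\ge m_0$ and $2\le k\le m$.*

I. *If $(n,k)\ne(2,2)$, there are distributions with $\|p-p'\|_1\le2^{-\alpha km^{n-1}}$, $I_V(p)=0$ and $I_V(p')\ge1$.* (instability)

II. *If $(n,k)\ne(2,2)$, then $N(n,m,k)\ge2^{\alpha km^{n-1}}$.* (lower bound)

III. *With $2^{Ckm^{n-1}}$ samples, the contributions of the empirical distribution are within $1/3$ bit of the true ones with probability at least $2/3$, simultaneously for all $A$ and $\mu$.* (upper bound)

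IV. *If $n=k=2$, the conclusion of III holds with $O(m^4\log^2m)$ samples.* (the exception)

*Proof.* For I, by (4) and (5), it suffices to find a trigger of gain $2^{\Omega_n(km^{n-1})}$. If $k$ is at least the constant $k_0$ for $d=n+1$, Proposition 5 provides one. Otherwise $k$ is bounded in terms of $n$, and there are two cases.

If $n=2$, then $k\ge3$. Use Lemma 3 with $L=\lfloor m/3\rfloor-1$.

If $n\ge3$, Proposition 5 gives a trigger $g$ on $[m]^n$ of gain $2^{\Omega_n(m^{n-1})}$. Take its Lawrence lifting $g\otimes(\delta_0-\delta_1)$, with the cells $(c,0)$ and $(e,0)$. Property (T1) is clear. Every move on $[m]^n\times\{0,1\}$ has the form $f\otimes(\delta_0-\delta_1)$ with $f$ a move, so (T2) follows from (T2) for $g$, applied to the slice $Y=0$.

For II, the laws of $N$ samples from $p$ and from $p'$ differ by at most $N\|p-p'\|_1/2$ in total variation. An estimator of the required accuracy distinguishes them with probability $2/3$. Hence $N\|p-p'\|_1\ge2/3$, which gives II after decreasing $\alpha$.

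For III and IV, the empirical distribution $\hat p$ satisfies $\mathbb E\|\hat p-p\|_1\le\sqrt{|\mathsf Z|/N}$. By Markov's inequality and Proposition 2, $N=O(\kappa^2|\mathsf Z|\log^2|\mathsf Z|)$ samples suffice. ∎

## 7 Triangle dissections and the size of the jump

A jump of one bit might be tolerable when the target carries many bits. For two inputs, we now show that almost all of the information can jump, with the same order of exponent.

### 7.1 Cells as triangles

Fix a positive integer $W$, and consider the box $\{0,\dots,W\}^3$. The *level* of a cell $(x,y,z)$ is $s=W-x-y-z$. The cells of level zero are the lattice points of an equilateral triangle $T$. Call this set $R_0$.

The set $R_0$ is rigid. Indeed, $s^2$ is orthogonal to every move, so a move that is non-negative outside $R_0$ is supported on $R_0$. Each line contains at most one cell of $R_0$, so this move is zero.

A cell of level $s\ne0$ represents the *lattice triangle* with vertices
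$$(x+s,y,z),\qquad(x,y+s,z),\qquad(x,y,z+s).$$
We call these its corners of types 1, 2 and 3. Its side is $|s|$, and the sign of $s$ gives its orientation. In particular, $T$ is the cell $(0,0,0)$. The line in direction $i$ through a lattice point $P$ contains exactly those triangles that have a corner of type $i$ at $P$.

The next lemma is a form of Drápal's correspondence.

**Lemma 6.** *If $T$ is dissected into lattice triangles $\Delta_1,\dots,\Delta_M$, there is a table $a\ge0$ supported on $R_0$ such that $a+\delta_T\sim\sum_j\delta_{\Delta_j}$.*

*Proof.* The lattice directions cut out six sectors around a lattice point $P$. Give each sector the type of the corner that would fill it. Opposite sectors have the same type, and any three consecutive sectors contain each type once.

A triangle covers no sector at $P$, or one sector (at a corner), or three consecutive sectors, or all six. Count the sectors of type $i$ covered by $T$ and by the pieces. It follows that
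$$\#\{\text{type-}i\text{ corners of pieces at }P\}-\#\{\text{type-}i\text{ corners of }T\text{ at }P\}$$
does not depend on $i$. Call it $a(P)$. It is non-negative because $T$ has at most one corner at $P$.

The line sums now agree on every line through a lattice point of $T$. The other lines contain neither $T$ nor any piece. ∎

We also need a theorem of Kenyon (1996): for integers $1\le v\le w$, a $v\times w$ rectangle can be tiled by at most $w/v+O(\log v)$ squares with integer sides. The theorem is stated for coprime sides, and the general case follows by scaling. After a shear, each square is a pair of lattice triangles.

**Lemma 7.** *For large $W$, put $K=\lceil\log W\rceil$. There are non-negative tables $a,b,b'$ such that $a$ is supported on $R_0$ and*
$$a+\delta_T\sim b+b',\qquad\|b\|_1=K^2,\qquad\|b'\|_1=O(K),$$
$$H(b/K^2)\ge3\log W-\log K-O(1).$$

*Proof.* Choose integers $x,y\in(W/8,W/4]$ and $t\in(W/(8K),W/(4K)]$, independently and uniformly. Put $z=W-x-y-Kt$, so that $z\ge W/4$. Consider the nested triangles
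$$(0,0,0)\supset(x,0,0)\supset(x,y,0)\supset(x,y,z).$$

Each of the three differences is a trapezoid. It consists of one lattice triangle and a parallelogram whose sides lie between $W/8$ and $W$. By Kenyon's theorem, the trapezoids can be dissected into $O(K)$ lattice triangles. The innermost triangle has side $Kt$. Dissect it regularly into $K^2$ triangles of side $t$.

Apply Lemma 6 and take expectations. Let $b$ come from the $K^2$ inner pieces and $b'$ from the others.

Fix one of the $K^2$ places in the regular subdivision. The piece in that place determines $t$ by its size, and then $x$ and $y$ by its location. It is therefore uniform on $\Omega(W^3/K)$ cells. Concavity of entropy gives the last claim. ∎

### 7.2 Triggering the dissection

**Theorem 2.** *There are absolute constants $\alpha,C,k_1>0$ with the following property. Let $n=2$ and $k_1\le k\le m$. There are a distribution $p$, a cell $e$ with $p(e)=0$, and $0<\eta\le2^{-\alpha km}$ such that the following hold for $p'=(1-\eta)p+\eta\delta_e$.*

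I. *$I_V(p)=0$ and $I_V(p')\ge\log k-\log\log k-C$.* (joint contribution)

II. *With the uniform weighting, each singleton contribution is at least $\frac12\log k-\log\log k-C$ under $p$, and at most $\log\log k+C$ under $p'$.* (individual contributions)

III. *Under $p'$, let $U$ indicate the event that the outcome is $e$. Replacing $X_2$ by $(X_2,U)$ makes the joint contribution zero, although $H(U)=2^{-\Omega(km)}$.* (locking)

*Proof.* Take $W=\lfloor k/2\rfloor$ and the tables of Lemma 7. Take a trigger $g$ from Proposition 5 on a box of size $\lfloor m/2\rfloor\times\lfloor m/2\rfloor\times\lfloor k/2\rfloor$, with $g(c)=-1$. Identify the symbols of its cell $c$ with those of $T$, and keep all other symbols distinct. The result fits inside $[m]^2\times[k]$.

Let $p'$ be the normalisation of $a+g^+$, and let $p$ be the normalisation of $a+g^+-g(e)\delta_e$. Then $\eta\le g(e)=2^{-\Omega(km)}$. By Lemma 4, the support of $p$ is rigid, so $I_V(p)=0$.

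The table $a$ occupies at most $(W+1)^2$ cells, and the normalisation of $g^+$ has bounded entropy. Hence
$$H(p')\le2\log W+O(1).$$
On the other hand,
$$a+g^+\ \sim\ a+g^-\ \sim\ b+b'+(g^--\delta_T).$$
The last table is non-negative, and $b$ carries a fraction $1-O(1/K)$ of its mass. By concavity, its normalisation has entropy at least
$$(1-O(1/K))\big(3\log W-\log K-O(1)\big)=3\log W-\log\log W-O(1).$$
Equation (3) now gives I.

For II, write $J=I(X_1,X_2;Y)$ and $J_i=I(X_i;Y)$. There are two maximal chains, so
$$I_{\{X_1\}}=\tfrac12\,(J-I_V+J_1-J_2),$$
and symmetrically for $X_2$. Under $p'$, part I gives
$$J\ge\log k-\log\log k-O(1),\qquad J-I_V\le\log\log k+O(1).$$
Both singleton contributions, and both $J_i$, are at most $J-I_V$. By (2), passing to $p$ changes $J,J_1,J_2$ by $o(1)$, while $I_V$ becomes zero. The displayed formula then gives II.

For III, revealing $U$ gives the cell $e$ its own symbol in coordinate 2. The lines in directions 1 and 3 determine the slice belonging to that symbol. What remains is $(1-\eta)p$, whose support is rigid. So the joint contribution is zero. ∎

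As in the proof of Theorem 1, distinguishing the two cases in part I requires $2^{\Omega(km)}$ samples. By Theorem 1, $2^{O(km)}$ samples suffice.

## 8 Two further consequences

### 8.1 The dependency decomposition

For two inputs, the unique information of James et al. (2019) can be written (Rauh et al., 2023) as
$$UI_{\rm dep}=\min\big\{I_{p_\vee}(X_1;Y\mid X_2),\ \ I_p(X_1;Y\mid X_2)-I_V(p)\big\},$$
where $p_\vee(x_1,x_2,y)=p(x_1,y)p(x_2,y)/p(y)$. Both entries are non-negative and additive over independent systems.

A measure is *asymptotically continuous* if a perturbation of size $\varepsilon$ changes it by at most $O(\varepsilon\log|\mathsf Z|)$ plus a function of $\varepsilon$ alone that tends to zero.

**Corollary 8.** *For large $m$, there are two distributions on $[m]^3$ at distance $2^{-\Omega(m^2)}$ whose values of $UI_{\rm dep}$ differ by at least $1-o(1)$. Hence $I_{\rm dep}$ is not asymptotically continuous.*

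*Proof.* Take the pair (4) from Proposition 5, with $d=3$ and equal alphabets. By (2) and (5), the second entry of the minimum differs between $p$ and $p'$ by at least $1-o(1)$. It is bounded by an absolute constant, since both distributions have bounded entropy.

Now consider the system in which $Y$ is a fair bit and $X_1=X_2$ is $Y$ flipped with probability $1/4$. Its first entry is positive and its second is zero. Take the product of each of $p,p'$ with a sufficiently large constant number of copies of this system. The minimum is then attained by the second entry, which is unchanged. The distance is also unchanged, and the alphabets grow by a constant factor. ∎

This answers the asymptotic continuity question of Rauh et al. (2023) for $I_{\rm dep}$.

### 8.2 Iterative scaling

Ay, Polani and Virgo compute split distributions by iterative scaling. For the top contribution, this starts from the uniform distribution $r_0$. Each step chooses a direction and rescales every line in that direction to its prescribed sum. One approximates $I_V$ by the divergence of the true distribution from the iterate $r_t$.

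**Corollary 9.** *Under the hypotheses of Theorem 1.I, there is a distribution $\tilde p$ with $I_V(\tilde p)=0$ such that, for any order of the directions, $D_{\rm KL}(\tilde p\|r_t)\ge1/2$ for the first $2^{\Omega_n(km^{n-1})}$ steps.*

*Proof.* Take the trigger from Theorem 1, scaled as in (4), and let $R=\operatorname{supp}g\setminus\{c,e\}$. Let $\tilde p$ be $(1-\eta)p$ plus $\eta$ times the uniform distribution on $R$. Then $I_V(\tilde p)=0$ and $\|\tilde p-p'\|_1=2\eta$.

Every line meeting $\operatorname{supp}g$ meets $R$, since its $g$-sum is zero and $g(c)+g(e)\ne0$. Each scaling factor on such a line is therefore at least $\eta/|\mathsf Z|$. It follows that $r_t\ge(\eta/|\mathsf Z|)^{t+1}$ on $\operatorname{supp}g$.

The factors are constant along lines, so $\sum g\log r_t=0$. Hence
$$-\sum p'\log r_t=-\sum\tfrac12(g^++g^-)\log r_t\ge H(p')+1.$$
Replacing $p'$ by $\tilde p$ gives
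$$D_{\rm KL}(\tilde p\|r_t)\ge1-2\eta(t+1)\log(|\mathsf Z|/\eta)-\theta(2\eta).$$
For large $m$, this exceeds $1/2$ whenever $t\le\eta^{-1/2}$. ∎

## 9 Discussion

The weighting of the chains is the one free choice in the decomposition of Ay, Polani and Virgo. Over large alphabets it cannot improve the worst-case cost of evaluation, because the obstruction lies on the last edge of the lattice, which every chain uses.

The five basic properties of the decomposition do not themselves cause the instability. For two inputs, one can take the decomposition of Bertschinger et al. (2014) and divide its shared information equally between the inputs. The result is non-negative, complete, symmetric and additive, has the singleton property, and is asymptotically continuous (see Rauh et al., 2023). What fails in our examples is the use of split distributions.

The results are worst-case statements, and the hard distributions contain very small probabilities. This is necessary. Suppose that every cell of $p$ and $p'$ has probability at least $\lambda$, and that $t=\|p-p'\|_\infty/\lambda\le1$. Then in Lemma 1 one may take $r'=p'+(1-t)(r-p)$, which replaces $\kappa$ by $2/\lambda$. A known lower bound on the probabilities therefore restores stability.

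Two questions remain. For three or more inputs we have proved a jump of one bit at the sharp exponent, and we do not know whether it can be raised to $(1-o(1))\log k$. For two inputs, we do not know whether the term $\log\log k$ in Theorem 2 is needed.
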